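# $H_\infty$ kinematic control of manipulator robots through singularities with order-optimal joint speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual quaternion $H_\infty$ controller of Figueredo, Adorno and Ishihara is guaranteed to attenuate exogenous disturbances only while the Jacobian has full rank, and its effort is minimized only over the gains of one control law. This paper addresses both restrictions. For every serial arm with a compact, connected, semialgebraic joint set, we give a causal controller that keeps their attenuation levels from every initial configuration, with no rank assumption. The bounds discount the distance from the target to the workspace, and contain cross-coupling and reference-velocity terms of arbitrarily small weight. For set-point control with reachable targets in a quasi-convex workspace, we then determine, within an explicit factor, the least peak joint speed among all controllers with gain $\gamma$ under disturbances of amplitude $\delta$. It is finite exactly when the forward kinematics is quasi-open. If, in addition, every pose has finitely many inverse solutions, it is of order $\gamma^{-1}\min\{1,\gamma\delta\}^{\alpha}$, where $\alpha$ is the Hölder exponent of the inverse kinematics. For the seven-joint anthropomorphic arm without joint limits, the controller is explicit and the order is $1/\gamma$.

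## 1. Introduction

A task-space kinematic controller should reject disturbances without demanding excessive joint speeds. Unit dual quaternions remove the singularities of the pose representation, but those of the mechanism remain. Indeed, every arm with freely rotating revolute joints has singular configurations (a theorem of Gottlieb; see Pavešić, 2017, Theorem 3.3).

Building on Figueredo et al. (2013), Figueredo et al. (2021, Theorem 1) gave a closed-form pseudoinverse law with exponential tracking and prescribed $H_\infty$ attenuation. When the Jacobian loses rank, they add the unrealized part of the command to the disturbance. That part depends on the error, so the estimate no longer bounds the error by exogenous signals. Their minimum-effort statement identifies the smallest admissible gain of that particular law. Related work treats global pose stabilization (Kussaba et al., 2017) and inverse optimal $H_\infty$ attitude tracking (Aslam and Haydar, 2021) for a free rigid body, where no manipulator Jacobian intervenes.

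Singularities have a literature of their own. Damped least squares bounds the joint speed at the expense of accuracy (Nakamura and Hanafusa, 1986; Wampler, 1986), and stalls when the error is orthogonal to the range of the Jacobian. Lloyd (1998) retimes a known path through singularities and self-motions. Borisevich (2026) crosses isolated singularities along a reference with bounded inputs and a tracking-error guarantee. Regions in which all paths can be followed are reviewed by Wenger and Chablat (2022).

To our knowledge, these works leave open which arms admit a prescribed $H_\infty$ gain at bounded joint speed, and how much speed is necessary.

### 1.1. Statement of contributions

We alternate the pseudoinverse law with short planned maneuvers. The nominal kinematics is assumed known and the pose error is measured exactly. The contributions are:

1. An $H_\infty$ tracking theorem without a rank assumption (Theorem 1). It reduces to the earlier guarantee when no maneuver occurs, and otherwise carries the corrections described in the abstract.
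2. For set-point control with reachable targets in a quasi-convex workspace, the minimum peak joint speed among all controllers, within a factor independent of the gain, the disturbance amplitude and the conditioning of the Jacobian (Theorem 2).
3. In the same setting, a necessary and sufficient topological condition for this speed to be finite, and its sharp order for three classes of arms (Theorem 3).
4. An explicit solution for the seven-joint anthropomorphic arm without joint limits (Proposition 1).

## 2. Preliminaries

A pose is a unit dual quaternion $x=\mathbf r+\frac12\varepsilon\mathbf p\mathbf r$, identified with $-x$. Its twist $\xi=\xi_O+\varepsilon\xi_T$ is defined by $\dot x=\frac12\xi x$, so that $\dot{\mathbf p}=\xi_T+\xi_O\times\mathbf p$. We identify twists with vectors in $\mathbb R^6$, and write $|\cdot|$ for Euclidean norms and $\|\cdot\|_2$ for the $L_2$ norm in time. If $R$ is the rotation matrix of $x$, then $x\xi x^*$ has parts $R\xi_O$ and $R\xi_T+\mathbf p\times R\xi_O$. Hence
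$$|x\xi x^*|\le(1+|\mathbf p|)|\xi|.\tag{1}$$

Let $b(x)=R^T\mathbf p$ and $\Phi(x)=(R/\sqrt8,\,b(x))\in\mathbb R^{12}$. We use the metric $\rho(x,y)=|\Phi(x)-\Phi(y)|$. Two rotations that differ by an angle $\phi$ are at Frobenius distance $\sqrt8\,|\sin(\phi/2)|$. Thus, if $xy^*$ has rotation $\tilde{\mathbf r}$ and translation $\tilde{\mathbf p}$,
$$\rho(x,y)^2=|\operatorname{Im}\tilde{\mathbf r}|^2+|\tilde{\mathbf p}|^2,\qquad|\tilde{\mathbf p}|=|b(x)-b(y)|.\tag{2}$$
Along a motion we have $\dot b=R^T\xi_T$, and therefore
$$|\tfrac{\mathrm d}{\mathrm dt}\Phi(x)|^2=\tfrac14|\xi_O|^2+|\xi_T|^2.\tag{3}$$

### 2.1. Forward Kinematics of Serial Manipulators

The arm has revolute or prismatic joints. We embed each revolute coordinate as $(\cos q_i,\sin q_i)$, which preserves joint speeds, and measure distances between configurations in this embedding. Throughout, the admissible joint set $Q$ is **compact, connected and semialgebraic**. It may encode joint limits.

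Let $f$ be the nominal forward kinematics, so that $\Phi\circ f$ is polynomial. Let $J(q)$ map $\dot q$ to the twist of $f(q)$. The workspace $W=f(Q)$ is assumed to have more than one point. Set
$$\beta=1+\operatorname{diam}b(W).$$

We call $W$ *$M$-quasi-convex* if any $x,y\in W$ are joined in $W$ by a path of length at most $M\rho(x,y)$. This property is not needed for Theorem 1.

### 2.2. Semialgebraic Sets

We write $A\asymp B$ when $A/B$ lies between two positive constants. The following facts are standard. See Bochnak et al. (1998) for the first two, and Yomdin and Comte (2004, Chapter 4) for the third.

**(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. They have finitely many connected components, each semialgebraic. The number of components is bounded in a semialgebraic family.

**(S2)** A positive, bounded, nondecreasing semialgebraic function of $r>0$ is $\asymp\min\{1,r\}^\alpha$ for a rational $\alpha\ge0$.

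**(S3)** For each semialgebraic family of subsets $A$ of a Euclidean space there is a constant $K$ with this property. If $B$ is a closed ball of radius $r$, any two points in one component of $A\cap B$ are joined in $A\cap B$ by a path of length at most $Kr$.

## 3. Uncertainties and Exogenous Disturbances

We use the model of Figueredo et al. (2021). The error $\tilde x=xx_d^*$ between the real and desired poses satisfies
$$\dot{\tilde x}=\tfrac12(J\dot q+v)\tilde x-\tfrac12\tilde x\xi_d.\tag{4}$$
Here $v=v_w+v_c=v_O+\varepsilon v_T$ is the sum of the twist and pose disturbances, and $\xi_d$ is the reference twist. Both are locally square integrable.

### 3.1. Tracking Error Definition

Let $\tilde x$ have rotation $\eta+\mu$, with $\eta$ real and $\mu$ pure, and translation $\tilde{\mathbf p}$. Choosing the sign of $\tilde x$ so that $\eta\ge0$, the orientation and translation errors are $\mathscr O=-\mu$ and $\mathscr T=\tilde{\mathbf p}$.

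The *target* $y=\tilde x^*f(q)$ is the nominal pose at which the error would vanish. It is available from the measurements, and (4) gives
$$\dot y=\tfrac12(\xi_d-\tilde x^*v\tilde x)\,y.\tag{5}$$
A target is *reachable* if it lies in $W$. Define
$$e(q,y)=\rho(f(q),y),\qquad d(y)=\min_{q\in Q}e(q,y),\qquad h(q,y)=e(q,y)-d(y).$$
By (2), $e^2=|\mathscr O|^2+|\mathscr T|^2$. No joint motion can reduce $e$ below $d$, and $h=e$ for reachable targets.

**Lemma 1.** *Along any solution of (4), let $m(t)=\int_{t_0}^t(\beta|v|+|\xi_d|)$. For every $q'\in Q$ and $t\ge t_0$,*
$$|e(q',y(t))-e(q',y(t_0))|\le m(t),\qquad|h(q',y(t))-h(q',y(t_0))|\le2m(t).$$

*Proof.* Put $z=f(q')y^*$, $g=f(q')f(q)^*$ and $\zeta=gvg^*$. By (5), $\dot z=\frac12\zeta z-\frac12z\xi_d$. By (1) and (2), $|\zeta|\le\beta|v|$. The rotation and translation of $z$ satisfy
$$|\dot{\mathbf r}|\le\tfrac12(|\zeta_O|+|\xi_{d,O}|),\qquad\dot{\mathbf p}=\zeta_T+\zeta_O\times\mathbf p-\mathbf r\xi_{d,T}\mathbf r^*.$$
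The cross product does not change $|\mathbf p|$. By (2), $e(q',y(t))$ therefore changes at rate at most $|\zeta|+|\xi_d|$, which proves the first bound. Minimizing over $q'$ gives the same bound for $d$, and the second bound follows. ∎

### 3.2. Performance Under Uncertainties and Disturbances

Given positive attenuation levels $\gamma_{O1},\gamma_{O2},\gamma_{T1},\gamma_{T2}$, Figueredo et al. (2021) use
$$\dot q=J^+\big(\kappa_O\mathscr O-\varepsilon\kappa_T\mathscr T+\tilde x\xi_d\tilde x^*\big),\qquad\kappa_i=(\gamma_{i1}^{-2}+\gamma_{i2}^{-2})^{1/2},\quad i\in\{O,T\}.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\kappa_i^{-2}|v_i|^2\le\gamma_{i1}^2|v_{w,i}|^2+\gamma_{i2}^2|v_{c,i}|^2.$$
Their attenuation criterion thus follows from $\|\mathscr O\|_2\le\|v_O\|_2/\kappa_O$ and $\|\mathscr T\|_2\le\|v_T\|_2/\kappa_T$ at zero initial error.

Let $\kappa_+$ and $\kappa_-$ be the larger and smaller of the two gains. We use multiples of their Lyapunov functions,
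$$S_O=4(1-\eta)/\kappa_O,\qquad S_T=|\mathscr T|^2/\kappa_T,\qquad S=S_O+S_T.$$
Since $|\mu|^2/2\le1-\eta\le|\mu|^2$,
$$e^2/\kappa_+\le S\le4e^2/\kappa_-.\tag{7}$$

To compare efforts, we admit a wide class of competitors.

**Definition 1.** Let $\xi_d=0$. A *controller* assigns a locally absolutely continuous joint motion in $Q$ to each $q(0)\in Q$ and each target motion. The disturbance of the resulting run is given by (5). The controller has *gain $\gamma$* if $\|e\|_2\le\gamma\|v\|_2$ in every run with $e(0)=0$ and $y(t)\in W$ for all $t$.

For $\delta\in(0,\infty]$, its *peak speed* is the supremum of $\|\dot q\|_\infty$ over those runs that also satisfy $\|v\|_\infty\le\delta$. The infimum of the peak speed over all controllers with gain $\gamma$ is denoted by $\mathcal V(\gamma,\delta)$.

A competitor may be discontinuous, have memory, or know the future of the target. The controllers we construct are causal.

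## 4. $H_\infty$ Control Strategies

### 4.1. Maneuvers

Let $h(q,y)>0$. A *plan* for $(q,y)$ is a motion $\Gamma:[0,\infty)\to Q$ of speed at most one, starting at $q$, with finite cost
$$P=\int_0^\infty h(\Gamma(s),y)^2\,\mathrm ds.$$
Its *overshoot* is $\sup_sh(\Gamma(s),y)/h(q,y)$. Plans always exist: by (S3), one can follow a path of finite length to a zero of $h(\cdot,y)$ and rest there. A *planner* selects a plan for each pair. Define
$$\Lambda(q,y)=\frac{\inf_\Gamma P}{h(q,y)^2},\qquad\Lambda^*(r)=\sup\{\Lambda(q,y):q\in Q,\ y\in W,\ 0<e(q,y)\le r\}.$$
These quantities depend only on the geometry of the arm. They are positive because $h$ is Lipschitz. Ratios of optimal to running cost, and repeated replanning, are familiar from model predictive control (Grimm et al., 2005).

A *maneuver* with parameters $\theta\in(0,1)$ and $\tau>0$ occupies an interval $[t_0,t_0+\tau]$. Let $r=h(q(t_0),y(t_0))$. If $r=0$, the arm rests. Otherwise take the plan for $(q(t_0),y(t_0))$, let $s^*$ be the first $s$ with $h(\Gamma(s),y(t_0))=\theta r$, and apply
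$$q(t)=\Gamma\big(\min\{V(t-t_0),s^*\}\big),\qquad V=\frac{P}{\theta^2\tau r^2}.\tag{8}$$
Since $\theta^2r^2s^*\le P$, we have $s^*\le V\tau$. Hence $a(t)=h(q(t),y(t_0))$ satisfies
$$a(t_0+\tau)=\theta r,\qquad\int_{t_0}^{t_0+\tau}a^2\le2\tau\theta^2r^2.\tag{9}$$
Indeed, the moving part contributes at most $P/V=\tau\theta^2r^2$, and the resting part at most the same amount.

### 4.2. Tracking Without a Rank Assumption

Fix $\sigma_0>0$. The *regular set* $\mathcal R$ consists of the states $(q,\tilde x)$ for which $q$ is interior to $Q$ in joint space, $JJ^T>\sigma_0^2I$, and $\eta\neq0$. The *switching controller* acts as follows.

- If the initial state is in $\mathcal R$, it begins a *regular phase*. Otherwise it begins a maneuver.
- In a regular phase it applies (6). When the state leaves $\mathcal R$, it begins a maneuver.
- After a maneuver, it begins a regular phase if the state is in $\mathcal R$ and $y\in W$. Otherwise it begins another maneuver.

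Let $\mathcal M$ be the set of times spent in maneuvers, and write $u_+=\max\{u,0\}$.

**Theorem 1** ($H_\infty$ tracking through singularities). *Choose any planner and any $\lambda\in(0,1]$, and set*
$$\theta^2=\frac{\lambda\kappa_-}{9\kappa_+},\qquad\tau=\frac{\lambda\kappa_-}{65\beta^2\kappa_+^2}.\tag{10}$$
*For every initial state and all $v,\xi_d$, the switching controller yields a unique solution on $[0,\infty)$. It stays in $Q$ and switches finitely often on bounded intervals. Moreover:*

*(a) With all integrals taken over an arbitrary interval $[0,t_f]$, put*
$$B_i=S_i(0)+\kappa_i^{-2}\int|v_i|^2\quad(i\in\{O,T\}),\qquad B_d=\kappa_+^{-2}\int\mathbf 1_{\mathcal M}|\xi_d|^2.$$
*Then*
$$\begin{aligned}\int(|\mathscr O|-d)_+^2&\le B_O+\lambda(B_T+B_d),\\ \int(|\mathscr T|-d)_+^2&\le B_T+\lambda(B_O+B_d),\\ \int(e-d)^2&\le B_O+B_T+\lambda B_d.\end{aligned}\tag{11}$$

*(b) Suppose $v=\xi_d=0$, $y\in W$, and the plans for $y$ have overshoot at most $N_y$. From every initial configuration,*
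$$e(t)\le3N_y\sqrt{\kappa_+/\kappa_-}\;e(0)\exp(-\kappa_-t/4).$$
*Every arm has a planner with $N_y<\infty$ for all $y\in W$.*

*(c) If the solution of (4), (6) stays in $\mathcal R$, no maneuver occurs. Then (11) holds with $\lambda$ and $d$ replaced by zero. If also $v=0$, the error decays exponentially for any reference.*

*Proof.* **(Regular phases)** This step is the calculation of Figueredo et al. (2021). Since $JJ^+=I$, we have $\dot{\tilde x}=\frac12(\kappa_O\mathscr O-\varepsilon\kappa_T\mathscr T+v)\tilde x$. Therefore
$$\begin{aligned}\dot S_O&=-2|\mathscr O|^2-2\kappa_O^{-1}\langle\mathscr O,v_O\rangle\le-|\mathscr O|^2+\kappa_O^{-2}|v_O|^2,\\ \dot S_T&=-2|\mathscr T|^2+2\kappa_T^{-1}\langle\mathscr T,v_T\rangle\le-|\mathscr T|^2+\kappa_T^{-2}|v_T|^2.\end{aligned}\tag{12}$$
For $v=0$, (7) gives $\dot S=-2e^2\le-\kappa_-S/2$. This proves (c).

**(Existence of solutions)** The set $\mathcal R$ is open, and the closed loop is smooth in the state there. By (12), the error is bounded on bounded parts of a regular phase. Since the norm of $J^+$ is below $1/\sigma_0$, the solution extends continuously to any finite exit time.

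During a maneuver, $q$ is prescribed and Lipschitz, and (4) is linear in $\tilde x$. Each maneuver lasts $\tau$, and any two regular phases are separated by one. Thus the switching times cannot accumulate.

**(Disturbance attenuation)** Consider a maneuver on $[t_0,t_1]$, and let $E=\int_{t_0}^{t_1}(|v|^2+|\xi_d|^2)$. Lemma 1 gives $h\le a+2m$, and the Cauchy–Schwarz inequality gives $m(t)^2\le2\beta^2(t-t_0)E$. Hence
$$h(t)^2\le2a(t)^2+16\beta^2(t-t_0)E.$$
Using (9), (10) and $\tau\le1/(8\kappa_-)$, we obtain
$$\begin{aligned}\int_{t_0}^{t_1}h^2+\frac{4h(t_1)^2}{\kappa_-}&\le\Big(4\tau+\frac8{\kappa_-}\Big)\theta^2r^2+\Big(8\tau+\frac{64}{\kappa_-}\Big)\beta^2\tau E\\&\le\frac{9\theta^2r^2+65\beta^2\tau E}{\kappa_-}=\frac{\lambda h(t_0)^2}{\kappa_+}+\frac{\lambda E}{\kappa_+^2}.\end{aligned}\tag{13}$$
Without the terminal term, the same estimate holds on any initial part of the maneuver, with $E$ taken over that part.

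Let $(z,w_O,w_T)$ be one of $(|\mathscr O|,1,\lambda)$, $(|\mathscr T|,\lambda,1)$ and $(e,1,1)$. Put $\Sigma=w_OS_O+w_TS_T$ at time zero and throughout regular phases, including their endpoints. At an instant separating two consecutive maneuvers, put $\Sigma=\lambda h^2/\kappa_+$.

By (7), $\Sigma\ge\lambda h^2/\kappa_+$ at the start of every maneuver. Also $\Sigma\le4h^2/\kappa_-$ at its end, because a regular phase resumes only when $h=e$. Finally, $(z-d)_+\le\min\{z,h\}$. Thus (12) and (13) show that, on each regular phase or maneuver $[t_0,t_1]$,
$$\int_{t_0}^{t_1}(z-d)_+^2+\Sigma(t_1)-\Sigma(t_0)\le\int_{t_0}^{t_1}\Big(\frac{w_O|v_O|^2}{\kappa_O^2}+\frac{w_T|v_T|^2}{\kappa_T^2}+\frac{\lambda\mathbf 1_{\mathcal M}|\xi_d|^2}{\kappa_+^2}\Big).$$
Summing up to $t_f$ proves (a).

**(Exponential stability)** In case (b), the target is constant and $h=e$. By (7), (9) and (10), a maneuver multiplies $S$ by at most $4/9$, which is less than $\exp(-\kappa_-\tau/2)$. Hence $S(t)\le S(0)\exp(-\kappa_-t/2)$ in regular phases and at the endpoints of maneuvers.

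Inside a maneuver, $e(t)\le N_ye(t_0)$. The bound follows from (7) and $2\exp(\kappa_-\tau/4)<3$. Appendix A constructs the planner. ∎

**Remark 1.** Neither $d$ nor $\lambda$ can be set to zero in general. A finite-energy disturbance can translate the target out of $W$ and leave it there, after which $e\ge d>0$ forever. Section 5 gives a reachable reference that no continuous joint motion from the initial configuration follows exactly, even when $v=0$ and $e(0)=0$.

### 4.3. Minimum Control Effort

**Theorem 2** (Effort among all controllers). *If $W$ is $M$-quasi-convex, then for all $\gamma>0$ and $\delta\in(0,\infty]$,*
$$\frac{1}{\beta M(1+M)^2}\,\frac{\Lambda^*(\gamma\delta)}{\gamma}\;\le\;\mathcal V(\gamma,\delta)\;\le\;9\beta\,\frac{\Lambda^*(\gamma\delta)}{\gamma},$$
*where infinite values are allowed. The upper bound does not need quasi-convexity. For each $\gamma$, one causal controller satisfies it for all $\delta$.*

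*Proof.* **(Upper bound)** Use only maneuvers, with $\theta=1/2$, $\tau=\sqrt2\gamma/(3\beta)$, and plans whose cost is at most $1.05$ times the infimum. In a run of Definition 1 we have $h=e$.

Let $r_k=e(k\tau)$ and $E_k=\int_{k\tau}^{(k+1)\tau}|v|^2$, and define $a$ and $m$ anew on each maneuver. Lemma 1 and (9) give
$$e\le a+m,\qquad r_0=0,\qquad r_{k+1}\le r_k/2+\beta\sqrt{\tau E_k}.$$
The triangle inequality in $\ell_2$ yields $(\sum r_k^2)^{1/2}\le2\beta\sqrt\tau\|v\|_2$. By (9), $\|a\|_2\le\sqrt2\beta\tau\|v\|_2$. Since $m(t)^2\le\beta^2(t-k\tau)E_k$ on the $k$th maneuver, $\|m\|_2\le\beta\tau\|v\|_2/\sqrt2$. Therefore
$$\|e\|_2\le(3/\sqrt2)\beta\tau\|v\|_2=\gamma\|v\|_2.$$

If $|v|\le\delta$, the recursion gives $r_k\le2\beta\tau\delta\le\gamma\delta$. By (8), the speed is at most $4.2\,\Lambda^*(\gamma\delta)/\tau\le9\beta\Lambda^*(\gamma\delta)/\gamma$.

**(Lower bound)** Take a controller with gain $\gamma$ and peak speed at most $V\in(0,\infty)$. Let $q_0\in Q$ and $y_1\in W$ satisfy $0<r=e(q_0,y_1)\le\gamma\delta$. Join $f(q_0)$ to $y_1$ in $W$ by a path of length $\ell\le Mr$.

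Start the arm at $q_0$. Move the target along this path so that the remaining length is $\ell\exp(-t/T)$, where $T=2\beta M\gamma$. By (1), (3) and (5),
$$|v(t)|\le\frac{2\beta\ell}{T}\exp(-t/T)\le\frac r\gamma\exp(-t/T)\le\delta.$$
The gain bound gives $\|e\|_2\le r\sqrt{T/2}$. Since $e(q(t),y_1)\le e(t)+Mr\exp(-t/T)$,
$$\int_0^\infty e(q(t),y_1)^2\,\mathrm dt\le(1+M)^2r^2T/2=\beta M(1+M)^2\gamma r^2.$$
Thus $\Gamma(s)=q(s/V)$ is a plan for $(q_0,y_1)$, and $\Lambda(q_0,y_1)\le\beta M(1+M)^2\gamma V$. Taking the supremum over $(q_0,y_1)$ completes the proof. ∎

It remains to evaluate $\Lambda^*$. A *self-motion* is a connected component of a fiber $f^{-1}(y)$. We call it a *dead end* if it has a neighborhood $U$ in $Q$ such that $f(U)$ is not a neighborhood of $y$ in $W$. Absence of dead ends means that $f:Q\to W$ is quasi-open in the sense of Whyburn (1950). Singular configurations need not be dead ends.

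The modulus of continuity of the inverse kinematics is
$$\Omega(r)=\sup\{\operatorname{dist}(q,f^{-1}(y)):q\in Q,\ y\in W,\ e(q,y)\le r\}.$$
By (S1) and (S2), $\Omega(r)\asymp\min\{1,r\}^\alpha$ for a rational $\alpha\ge0$. We have $\alpha\le1$, because $\Phi\circ f$ is Lipschitz and $e$ takes all small positive values.

**Theorem 3** (Finiteness and order of the effort). *Let $W$ be $M$-quasi-convex. The positive constants below do not depend on $\gamma$ or $\delta$.*

*(a) If there is a dead end, then $\mathcal V(\gamma,\delta)=\infty$ for all $\gamma$ and $\delta$.*

*(b) If there is none, then $c\min\{1,\gamma\delta\}^\alpha\le\gamma\mathcal V(\gamma,\delta)\le C$.*

*(c) Suppose there is no dead end and one of the following holds: $\alpha=0$; all fibers are finite; or $\alpha\ge1/2$ and $Q$ is a product of circles and intervals. Then*
$$\mathcal V(\gamma,\delta)\asymp\gamma^{-1}\min\{1,\gamma\delta\}^\alpha.$$

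*Proof.* By Theorem 2, it suffices to prove the corresponding bounds for $\Lambda^*$.

**(Dead ends)** Let $F\subset f^{-1}(y_0)$ be a dead end, and take $q_0\in F$. By (S1), for small $s>0$ the other components of the fiber are farther than $2s$ from $F$. Decreasing $s$, we may assume that the image of $U=\{q\in Q:\operatorname{dist}(q,F)<2s\}$ is not a neighborhood of $y_0$. Choose $y_j\in W\setminus f(U)$ with $y_j\to y_0$.

On the compact shell $s\le\operatorname{dist}(q,F)\le2s$, we have $e(q,y_j)\ge c_0>0$ for all large $j$. A plan for $(q_0,y_j)$ comes arbitrarily close to $f^{-1}(y_j)$, which lies outside $U$. It therefore spends time at least $s$ in the shell. Hence
$$\Lambda(q_0,y_j)\ge c_0^2s/\rho(y_0,y_j)^2\to\infty,$$
so $\Lambda^*(r)=\infty$ for every $r>0$.

**(Lower bound)** Let $H(r)$ be the supremum, over $y\in W$ and $e(q,y)\le r$, of the distance from $q$ to $\{q'\in Q:e(q',y)\le e(q,y)/2\}$. Until a plan halves the error, its cost grows at rate at least $e(q,y)^2/4$. Thus $H\le4\Lambda^*$.

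By (S2), $H(r)\asymp\min\{1,r\}^{\alpha'}$ for some $\alpha'\ge0$. If $\alpha'>0$, repeated halving produces a Cauchy sequence with limit in $f^{-1}(y)$. For $r\le1$ this gives
$$\Omega(r)\le\sum_{k\ge0}H(2^{-k}r)\le C'r^{\alpha'}.$$
Hence $\alpha'\le\alpha$, which also holds if $\alpha'=0$. Therefore $\Lambda^*(r)\ge c\min\{1,r\}^\alpha$.

**(Upper bound)** Assume there is no dead end. Let $y\in W$ and $r=e(q,y)>0$. Let $Y$ be the component of $y$ in $\{x\in W:\rho(x,y)\le Mr\}$. It contains $f(q)$ by quasi-convexity. Let $Z$ be the component of $q$ in $f^{-1}(Y)$.

We show that $f(Z)=Y$ by the classical argument for quasi-open maps. By (S1), there is an open $U\subset Q$ with $U\cap f^{-1}(Y)=Z$, and so $f(U)\cap Y=f(Z)$. For each $x\in f(Z)$, the set $Z$ contains a whole self-motion over $x$. Hence $f(U)$ is a neighborhood of $x$ in $W$. Thus $f(Z)$ is open in $Y$. It is also compact, so it equals $Y$.

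Consequently $Z$ joins $q$ to $f^{-1}(y)$ inside $\{q'\in Q:e(q',y)\le Mr\}$. These sublevel sets form a semialgebraic family. Apply (S3) with the ball of radius $\operatorname{diam}Z$ about $q$. This gives a plan with overshoot at most $M$ and
$$P/r^2\le KM^2\operatorname{diam}Z.\tag{14}$$
Since $Q$ is bounded, this proves (b), and also (c) for $\alpha=0$.

**(Sharp order)** If all fibers are finite, (S1) bounds their cardinality by some $n_0$. The connected set $Z$ is covered by at most $n_0$ closed balls of radius $\Omega(Mr)$, centered on $f^{-1}(y)$. Hence $\operatorname{diam}Z\le2n_0\Omega(Mr)$, and (14) gives $P/r^2\le C\min\{1,r\}^\alpha$.

In the remaining case, join $q$ to a nearest point of $f^{-1}(y)$ by a shortest segment in joint coordinates. Its length is $s\le C\Omega(r)$. Along it, $\Phi\circ f$ differs from the linear interpolation of its end values by $O(s^2)$, which is $O(r)$ because $\alpha\ge1/2$. This plan has uniformly bounded overshoot and $P/r^2\le C'\Omega(r)$. ∎

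One controller can therefore provide attenuation, stability and the optimal order of effort together.

**Corollary 1.** *Let $W$ be quasi-convex, with no dead end. In Theorem 1, use the plans just constructed for reachable targets. Then $N_y$ is bounded on $W$. The joint speed is bounded uniformly over all runs with reachable target and a given bound on $|\xi_d|$, whatever the disturbance.*

*Under the hypotheses of Theorem 3(c), with $\kappa_O=\kappa_T=1/\gamma$, this controller has gain $\gamma$ and peak speed at most $C\mathcal V(\gamma,\delta)$, where $C$ is independent of $\gamma$ and $\delta$.*

*Proof.* The overshoot and $P/r^2$ are uniformly bounded, and $e\le\operatorname{diam}W$. The speed is at most $(\kappa_+e+\beta|\xi_d|)/\sigma_0$ in regular phases, and is bounded by (8) in maneuvers. This proves the first part.

The gain follows from (11). In a run of Definition 1 with $|v|\le\delta$, we claim that $S\le4\gamma^3\delta^2$ in regular phases and at the endpoints of maneuvers. By (7), this implies $e\le2\gamma\delta$ at those times.

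A regular phase preserves the claim because $\dot S\le-S/(4\gamma)+\gamma^2\delta^2$. A maneuver preserves it because it ends with $e\le2\theta\gamma\delta+\beta\tau\delta\le\gamma\delta$. The speeds in the two modes are at most $e/(\gamma\sigma_0)$ and $585\beta^2P/(\lambda^2\gamma r^2)$. Both are $O(\gamma^{-1}\min\{1,\gamma\delta\}^\alpha)$, and Theorem 3(c) applies. ∎

## 5. Results for a Seven-Joint Arm

Consider an arm with a spherical shoulder at the origin, an elbow, and a spherical wrist, with link lengths $l_1,l_2>0$ and no joint limits. This is the architecture of the KUKA LBR. With $E(\phi_1,\phi_2,\phi_3)=R_z(\phi_1)R_y(\phi_2)R_z(\phi_3)$, put $E_s=E(q_1,q_2,q_3)$ and $E_w=E(q_5,q_6,q_7)$. The forward kinematics is
$$R=E_sR_y(q_4)E_w,\qquad\mathbf p=E_s\big(l_1\hat k+l_2R_y(q_4)\hat k\big).$$
A fixed tool offset changes nothing, since $\rho$ is right invariant.

**Proposition 1.** *For every configuration and every target, reachable or not, this arm has an explicit plan with overshoot $1$ and $P\le29\pi h^2$. Its workspace is $5$-quasi-convex. There is $c>0$ such that, for all $\gamma$ and $\delta$,*
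$$c/\gamma\le\mathcal V(\gamma,\delta)\le261\pi\beta/\gamma.$$

*Proof.* **(The plan)** For $q_4\in[-\pi,\pi]$, write $l_2+l_1\exp(iq_4)=\ell\exp(i\psi)$, with $\ell\ge0$, $\psi$ continuous and $\psi(0)=0$. Put $G=R_y(\psi)E_w$. Then
$$b=\ell G^T\hat k,\qquad E_w=R_y(-\psi)G,\qquad E_s=RG^TR_y(\psi-q_4).$$
In the coordinates $(R,b)$, the workspace is therefore $SO(3)\times\{|l_1-l_2|\le|b|\le l_1+l_2\}$. Given a target with coordinates $(R',b')$, proceed in three steps.

1. Holding $R$ and $q_4$, rotate $G$ about a fixed axis so that $G^T\hat k$ follows a shortest arc to $b'/|b'|$. Skip this step if $b'=0$.
2. Holding $R$ and $G$, move $q_4$ monotonically within $[0,\pi]$ or $[-\pi,0]$ until $\ell$ is the admissible value nearest to $|b'|$.
3. Holding $G$ and $q_4$, move $R$ to $R'$ by a shortest rotation.

The error never increases, and $h=0$ at the end.

On either half-range of $q_4$, each of $\psi$ and $q_4-\psi$ has at most two monotone pieces, each of variation at most $\pi$. Indeed, their derivatives are $l_1(l_1+l_2\cos q_4)/\ell^2$ and $l_2(l_2+l_1\cos q_4)/\ell^2$. So $E_s$ and $E_w$ together perform at most $2+4+1$ rotations about fixed axes, each through at most $\pi$.

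By Appendix B, each such rotation takes joint length at most $4\pi$. The other joints wait during its self-motions. Adding at most $\pi$ for the elbow gives length at most $29\pi$, and hence $P\le29\pi h^2$.

**(The effort)** For a reachable target, the three steps have $\rho$-lengths at most $\pi|b-b'|$, $|b-b'|$ and $\frac\pi2|R-R'|/\sqrt8$. By the Cauchy–Schwarz inequality their sum is at most $5e$, which proves quasi-convexity. Theorem 2 gives the upper bound, so by Theorem 3(a) there is no dead end.

Now start at $q=0$, and rotate the target about the base $x$-axis through a small angle $\phi\ne0$. Reaching it requires $q_4=0$ and $E_s\hat k=R_x(\phi)\hat k$, which forces $\cos q_1=0$. Thus $\Omega(r)$ does not tend to zero, and $\alpha=0$. Theorem 3(b) gives the lower bound. ∎

A reference that performs this last rotation has no continuous exact joint trajectory from $q=0$, as claimed in Remark 1.

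### 5.1. Practical Considerations

Theorem 1(a) holds for any planner, so a poor plan costs speed but not attenuation. For the arm above, planning needs only inverse trigonometric functions. For general arms we do not claim an efficient planning algorithm.

The constants in (10) are conservative, and the commanded velocity may jump. Joint limits are allowed in Theorems 1–3, but they can create dead ends. No simulations or experiments are reported.

## 6. Further Discussions and Conclusions

The attenuation levels of the pseudoinverse law can be kept through singularities, with the corrections in (11). For set-point control with reachable targets in a quasi-convex workspace, the joint speed that this requires is fixed, within an explicit factor, by the geometric quantity $\Lambda^*$. In that setting, dead ends are the only obstruction to bounded speed. For the arms of Theorem 3(c) and $\gamma\delta\le1$, the required speed has order $\delta$ when $\alpha=1$, order $\sqrt{\delta/\gamma}$ when $\alpha=1/2$, and order $1/\gamma$ when $\alpha=0$.

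The exact constant in Theorem 2, the order of $\Lambda^*$ outside Theorem 3(c), and the effects of acceleration limits and measurement noise are not settled here.

## Appendix A. Plans with bounded overshoot

Fix $y\in W$. The values of $h(\cdot,y)$ at its local minima on $Q$ form a semialgebraic set. This set is countable, because each such value is the minimum over a member of a countable base of $Q$. By (S1) it is finite. Choose $s_0>0$ below all its positive elements.

Suppose $0<h(q,y)\le s_0$, and let $Z$ be the component of $q$ in $\{q'\in Q:h(q',y)\le h(q,y)\}$. It is compact, and by (S1) it is open in this sublevel set. A minimizer of $h(\cdot,y)$ over $Z$ is therefore a local minimizer on $Q$, so its value is zero. By (S3), there is a plan with overshoot $1$.

If $h(q,y)>s_0$, every plan has overshoot at most $\operatorname{diam}W/s_0$. Thus $N_y\le\max\{1,\operatorname{diam}W/s_0\}$.

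## Appendix B. Joint length of a rotation about a fixed axis

With $\phi_\pm=(\phi_1\pm\phi_3)/2$, the quaternion of $E(\phi_1,\phi_2,\phi_3)$ is
$$\cos(\phi_2/2)\exp(\hat k\phi_+)+\sin(\phi_2/2)\exp(\hat k\phi_-)\,\hat\jmath.$$
Keep $\phi_2$ in $[0,\pi]$ or $[-\pi,0]$, according to its initial value. During a rotation through $s\in[0,\pi]$ about a fixed axis, each of the two complex components has the form $A\cos(s/2)+B\sin(s/2)$.

If $A$ and $B$ are independent over $\mathbb R$, the component never vanishes, and its phase changes monotonically by less than $\pi$.

If they are dependent, the component either vanishes identically or has at most one zero. In the first case we hold its phase fixed. In the second, the phase is constant away from the zero. At the zero it can be changed by the required angle, at most $\pi$, without changing the rotation. This is the usual wrist self-motion.

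Thus each of $\phi_+$ and $\phi_-$ has variation at most $\pi$. So does $\phi_2$, because $|\phi_2|$ is the angle between $\hat k$ and $E\hat k$. The joint length is at most $\pi+2\sqrt2\pi<4\pi$.

## References

Aslam, F., Haydar, M.F., 2021. $H_\infty$ inverse optimal attitude tracking on the special orthogonal group $SO(3)$. arXiv:2107.07960.

Bochnak, J., Coste, M., Roy, M.-F., 1998. *Real Algebraic Geometry*. Springer.

Borisevich, A., 2026. Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization. arXiv:2607.10436.

Figueredo, L.F.C., Adorno, B.V., Ishihara, J.Y., 2021. Robust $H_\infty$ kinematic control of manipulator robots using dual quaternion algebra. *Automatica* 132. arXiv:1811.05436.

Figueredo, L.F.C., Adorno, B.V., Ishihara, J.Y., Borges, G.A., 2013. Robust kinematic control of manipulator robots using dual quaternion representation. *IEEE Int. Conf. on Robotics and Automation*.

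Grimm, G., Messina, M.J., Tuna, S.E., Teel, A.R., 2005. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automatic Control* 50.

Kussaba, H.T.M., Figueredo, L.F.C., Ishihara, J.Y., Adorno, B.V., 2017. Hybrid kinematic control for rigid body pose stabilization using dual quaternions. *J. Franklin Institute* 354. arXiv:1701.08031.

Lloyd, J.E., 1998. Singularity-robust trajectory generation for robotic manipulators. Technical Report TR-98-01, University of British Columbia.

Nakamura, Y., Hanafusa, H., 1986. Inverse kinematic solutions with singularity robustness for robot manipulator control. *J. Dynamic Systems, Measurement, and Control* 108.

Pavešić, P., 2017. A topologist's view of kinematic maps and manipulation complexity. arXiv:1707.03899.

Wampler, C.W., 1986. Manipulator inverse kinematic solutions based on vector formulations and damped least-squares methods. *IEEE Trans. Systems, Man, and Cybernetics* 16.

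Wenger, P., Chablat, D., 2022. A review of cuspidal serial and parallel manipulators. arXiv:2210.05204.

Whyburn, G.T., 1950. Open mappings on locally compact spaces. *Memoirs of the American Mathematical Society* 1.

Yomdin, Y., Comte, G., 2004. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
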